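# Optimal tradeoffs between settling time and noise amplification of multi-step momentum algorithms for quadratic problems with arbitrary Hessian spectra

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study noisy $k$-step momentum algorithms with constant scalar parameters, applied to strongly convex quadratics whose Hessian eigenvalues lie in a known compact set. For every such set and every fixed $k$, odd or even, we determine which settling times and modal variances can be guaranteed together, up to factors in both that depend only on $k$. At settling times $T$ above the square root of the condition number $\kappa$, two steps are optimal in every mode up to such factors. Below it, additional steps can exploit spectral gaps, and the optimal worst-case modal variance has order $\kappa^2\Pi^2/T$. The factor $\Pi\ge1$ comes from an explicit allocation of momentum terms to gaps, and it can make the Pareto curve jump by a power of $\kappa$. For three steps, we give this curve in closed form up to absolute constants, along with an exact condition on the spectrum for beating the heavy-ball rate.**

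*Index Terms*— **Momentum methods, noise amplification, Pareto curve, spectral gaps, Hurwitz polynomials.**

## I. Introduction

Momentum reduces the settling time of gradient descent from order $\kappa$ to order $\sqrt\kappa$ [1], [2], but it increases sensitivity to noise [3]–[5]. For two-step algorithms, the product of settling time and worst-case variance is at least of order $\kappa^2$ [4]. Samuelson, Mohammadi, and Jovanović [6] asked whether a third step helps. When the eigenvalues may lie anywhere in an interval, they found no gain in rate and no gain in worst-case variance at the optimal rate. They left the Pareto curve open. On an interval, no amount of memory improves the rate [7]–[9].

Our starting point is an observation in [6]: the three-step convergence region is not convex. An algorithm places a line, parameterized by the Hessian eigenvalue, in the space of characteristic polynomials. The two-step region is a triangle, so only the extreme eigenvalues affect the rate. With more steps, the line can leave the region between two eigenvalues and then return. The value of additional momentum therefore depends on the whole spectrum.

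Instances of this effect are known. Arjevani, Shalev-Shwartz, and Shamir [10] proved a lower bound of order $\kappa^{1/k}$ for $k$-step algorithms and gave a three-step scheme that attains it when there is a large enough gap. Related examples occur in consensus [8], [11]. Gaps can also be exploited with time-varying parameters [12], [13]. These works do not determine the best rate of $k$ constant-parameter steps on a general spectrum, or its cost in noise.

We determine both, up to factors that depend only on $k$. Our bounds hold at all eigenvalues simultaneously, so they also give the optimal total variance for each individual Hessian. They show that an odd number of steps obeys a rate constraint that an even number does not. They also show that spectra with the same optimal rates can have very different noise costs.

Our main tool is the sequence of ratios of consecutive polynomial coefficients. Its connection with stability is classical [14]–[16] and underlies the coefficient diagram method [17]. We find the optimal way for these ratios to move as the eigenvalue traverses the spectrum.

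Section II formulates the problem, Section III states the results, and Section IV proves them.

## II. Motivation and background

Let $f(x)=\frac12x^TQx-q^Tx$, where $Q\in\mathbb R^{n\times n}$ is symmetric with eigenvalues in a compact set $E\subset(0,\infty)$. Write $m=\min E$, $L=\max E$, and $\kappa=L/m>1$. A *gap* is a component $(a,b)$ of $[m,L]\setminus E$, and $b/a$ is its *ratio*. We consider

$$x^{t+k}=\sum_{j=0}^{k-1}\beta_jx^{t+j}-\alpha\nabla f\Big(\sum_{j=0}^{k-1}\gamma_jx^{t+j}\Big)+w^t, \tag{1}$$

where $w^t$ is zero-mean white noise with identity covariance. The parameters are real, may depend on $E$, and satisfy $\sum_j\beta_j=\sum_j\gamma_j=1$. The case $k=3$ is the model of [6].

### A. Modal decomposition

Diagonalizing $Q$ splits (1) into scalar recursions. The one for eigenvalue $\lambda$ has characteristic polynomial

$$F_\lambda(z)=z^k+\sum_{j=0}^{k-1}(\alpha\gamma_j\lambda-\beta_j)z^j .$$

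This polynomial is monic and affine in $\lambda$, and $F_\lambda(1)=\alpha\lambda$. Conversely, every real family with these properties and $\alpha\ne0$ defines an algorithm (1).

### B. Convergence rate and noise amplification

The rate $\rho$ is the largest modulus of a root of $F_\lambda$ over $\lambda\in E$. If $\rho<1$, the settling time is $T_s=1/(1-\rho)$, and the steady-state variance of the error is

$$J=\sum_{i=1}^n\hat J(\lambda_i),\qquad \hat J(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{|F_\lambda(e^{\mathrm i\theta})|^2}.$$

Let $T_k^\star$ be the infimum of $T_s$ over all $k$-step algorithms. The worst-case Pareto curve is

$$J_k^\star(T)=\inf\Big\{\max_{\lambda\in E}\hat J(\lambda):\ T_s\le T\Big\},\qquad \inf\emptyset=\infty .$$

Throughout, $C$ and the constants in $\lesssim$, $\asymp$, and $O(1)$ depend only on $k$. They are independent of $E$, $T$, and $n$.

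## III. Main results

Theorem 1 characterizes the achievable variance profiles. Theorem 2 evaluates the worst-case Pareto curve, and Theorem 3 gives an exact statement for three steps.

Put $y=\log(\lambda/m)$ and $K=\log\kappa$, and let $Y\subset[0,K]$ be the image of $E$.

*Definition 1:* A *schedule* $S$ consists of nodes $0=y_0\le\dots\le y_N=K$ in $Y$, integers $0=d_0\le\dots\le d_N=k-1$, and numbers $u_i(0),u_i(1)\ge0$ for $1\le i\le N$. We extend these by $u_i(j+2)=u_i(j)$. Each segment $[y_{i-1},y_i]$ must satisfy:

(i) if $d_i>d_{i-1}$, then $(y_{i-1},y_i)\cap Y=\emptyset$;

(ii) $\sum_{j=d_{i-1}}^{d_i}u_i(j)\ge y_i-y_{i-1}$.

We associate with $S$ the quantities

$$T(S)=\exp\max_{p\in\{0,1\}}\sum_iu_i(p),\qquad D_j=\sum_{i:\,d_{i-1}>j}u_i(j),\qquad \Pi(S)=\exp\sum_{j=0}^{k-1}D_j,$$

$$\Phi_{S,T}(\lambda)=\Pi(S)^2\,\frac L\lambda\,\min\Big\{\frac\kappa T,\ e^{-D_0}\frac L\lambda\Big\}. \tag{2}$$

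A schedule describes $k$ coefficient ratios whose product must grow in proportion to $\lambda$. On segment $i$, ratios $d_{i-1},\dots,d_i$ grow in turn, ratio $j$ by the factor $e^{u_i(j)}$. Stability keeps ratios of equal parity in order at each eigenvalue, but inside a gap several of them can cross the same range. Ratio $j$ stops a factor $e^{D_j}$ short of its largest possible value, and these shortfalls limit the stepsize.

*Theorem 1:* For every $k\ge1$ and every compact $E\subset(0,\infty)$ with $\kappa>1$, the following hold.

(a) If algorithm (1) has $T_s\le T$, then some schedule $S$ satisfies
$$T(S)\le CT,\qquad \hat J(\lambda)\ge\Phi_{S,T}(\lambda)/C\quad\text{for all }\lambda\in E.$$

(b) If a schedule satisfies $T(S)\le T\le\kappa$, then there are parameters with $T_s\le CT$ and
$$\hat J(\lambda)\le C\,\Phi_{S,T}(\lambda),\qquad \alpha^2\hat J(\lambda)\le \frac{C}{m\lambda T}\quad\text{for all }\lambda\in E.$$

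The parameters in (b) are constructed explicitly. Taking $E$ to be the spectrum of $Q$ and summing (2) over its eigenvalues gives the optimal tradeoff for the total variance $J$ of that problem. The same applies to any nonnegatively weighted sum, such as the expected objective error.

Since $\Pi(S)\ge e^{D_0}\ge1$, the best profile has $\Pi(S)=1$. Two steps provide such a schedule when $T\ge\sqrt\kappa$ (see Section IV-D). In this range, additional momentum gains only constant factors in any mode, as suggested by [6]. Settling times above $\kappa$ bring no further gain in order: Lemma 1 below gives $\hat J(\lambda)\gtrsim L/\lambda$ for every stable algorithm, and gradient descent attains this with $T_s=\kappa$.

For the worst mode, the optimization over schedules takes a simpler form.

*Definition 2:* An *allocation* selects finitely many gaps $g=(a_g,b_g)$, possibly none, with ratios $G_g$. It assigns to each an integer $h_g\ge1$ and a number $W_g$ such that

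$$2H\le k-1,\quad H:=\sum_gh_g,\qquad G_g^{1/(h_g+1)}\le W_g\le G_g^{1/h_g}.$$

Compress the ratio of each selected gap from $G_g$ to $W_g$. The whole spectrum, and its part above $g$, then have condition numbers

$$\kappa_0=\kappa\prod_g\frac{W_g}{G_g},\qquad \kappa_g=\frac L{b_g}\prod_{g'\text{ above }g}\frac{W_{g'}}{G_{g'}}.$$

The *price* of the allocation is $\prod_g\kappa_g^{h_g}$, and its *time* is

$$\mathcal T=\begin{cases}\sqrt{\kappa_0}, & 2H\le k-2,\\[2pt] \max\big\{\sqrt{\kappa_0},\ \kappa\big/\prod_gW_g^{h_g}\big\}, & 2H=k-1.\end{cases} \tag{3}$$

Let $\Pi_k(T)$ be the infimum of the prices of allocations with $\mathcal T\le T$.

*Theorem 2:* For every $k$ and $E$, we have $T_k^\star\asymp\inf\mathcal T$, where the infimum is over allocations. For $1\le T\le\kappa$,

$$J_k^\star(T)\ge\frac1C\,\frac{\kappa^2}T\,\Pi_k(CT)^2,\qquad J_k^\star(CT)\le C\,\frac{\kappa^2}T\,\Pi_k(T)^2 .$$

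The second case in (3) occurs only for odd $k$. It determines what a third step can do.

*Corollary 1:* Let $(a,b)$ be a gap with the largest ratio $G$, and put $G=1$ if there is no gap. Then $T_3^\star\asymp\min\{\kappa^{1/2},(\kappa^2/G)^{1/3}\}$, and

$$J_3^\star(T)\asymp\begin{cases}\kappa^2/T, & C\sqrt\kappa\le T\le\kappa,\\[2pt] (L/b)^2\,\kappa^2/T, & C(\kappa^2/G)^{1/3}\le T\le\sqrt\kappa/C.\end{cases}$$

Thus a third step improves the order of the settling time exactly when $G/\sqrt\kappa\to\infty$. Beating heavy-ball by a large enough constant already multiplies the variance by order $(L/b)^2$. With more steps, this jump repeats.

*Corollary 2:* Let $E=[m,a]\cup[b,L]$ with $a<b$. Put $\chi=(a/m)(L/b)$, $h(j)=\lfloor(j-1)/2\rfloor$, and $t_j=(\kappa\chi^{h(j)})^{1/j}$. Then

$$T_k^\star\asymp\min_{1\le j\le k}t_j,\qquad \Pi_k(T)=\inf\big\{(L/b)^{h(j)}:\ 1\le j\le k,\ t_j\le T\big\}.$$

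The rate treats the two bands symmetrically, while the size of each jump depends only on the upper band. The table lists exponents of $\kappa$, as $\kappa\to\infty$, for two spectra with $\chi=\kappa^{1/8}$.

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $T_k^\star$, both spectra | 1/2 | 3/8 | 9/32 | 1/4 | 5/24 |
| $J_k^\star(CT_k^\star)$ for $[m,\kappa^{1/8}m]\cup\{L\}$ | 3/2 | 13/8 | 55/32 | 7/4 | 43/24 |
| $J_k^\star(CT_k^\star)$ for $\{m\}\cup[\kappa^{-1/8}L,L]$ | 3/2 | 15/8 | 63/32 | 9/4 | 55/24 |

As $j$ grows, $t_j$ tends to $\sqrt\chi$, which time-varying methods reach up to a logarithm [13]. For the second spectrum, the noise exponent of fixed-memory algorithms diverges as this limit is approached.

The price disappears under the gradient noise model of [4].

*Corollary 3:* If $w^t$ in (1) is replaced by $\alpha w^t$, the optimal worst-case modal variance has order $1/(m^2T)$ for every $E$ and all $CT_k^\star\le T\le\kappa$.

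Finally, we identify exactly the spectra on which the optimal rate found in [6] can be improved.

*Theorem 3:* A three-step algorithm with $\rho<(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on $E$ exists if and only if some gap $(a,b)$ satisfies

$$(1-u)(1-v)>2\big(\kappa^{1/4}+\kappa^{-1/4}\big)\sqrt{uv}, \tag{4}$$

where $u=\sqrt\kappa\,\dfrac{a-m}{L-a}$ and $v=\dfrac{L-b}{\sqrt\kappa\,(b-m)}$.

## IV. Proofs

### A. Bounding the variance through the characteristic polynomial

In this subsection, $F$ is real and monic of degree $k$, and $\hat J$ is its variance integral. A polynomial is *Hurwitz* if its roots lie in the open left half-plane.

*Lemma 1:* If the roots of $F$ satisfy $|z_j|\le1-1/T$, then

$$0<F'(1)\le kTF(1),\qquad \hat J\ge\frac1{2F(1)F'(1)} .$$

*Proof:* The first claim follows from $F(1)>0$ and $F'(1)/F(1)=\sum_j\operatorname{Re}\frac1{1-z_j}$. Let $F^*(z)=\prod_j(1-\bar z_jz)$, so that $|F^*|=|F|$ on the unit circle. The $k$ Takenaka–Malmquist functions

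$$\frac{\sqrt{1-|z_j|^2}}{1-\bar z_jz}\prod_{i<j}\frac{z-z_i}{1-\bar z_iz}$$

are orthonormal on the circle [18]. Each is a polynomial of degree less than $k$ divided by $F^*$, so their span contains $1/F^*$. The Cauchy–Schwarz inequality at $z=1$ gives

$$\frac1{F(1)^2}\le\hat J\sum_j\frac{1-|z_j|^2}{|1-z_j|^2}=\hat J\Big(\frac{2F'(1)}{F(1)}-k\Big).\qquad\blacksquare$$

For $\Theta>1$, let $\varrho=(\Theta-1)/(\Theta+1)$ and

$$P(s)=\Big(\frac{\Theta-s}{\Theta-1}\Big)^kF\Big(\varrho\,\frac{\Theta+s}{\Theta-s}\Big). \tag{5}$$

This formula defines a linear bijection on polynomials of degree at most $k$, with $P(1)=F(1)$. Monic $F$ of degree $k$ correspond to $P(\Theta)=(1+\varrho)^k$. The roots of such an $F$ lie in $|z|<\varrho$ exactly when $P$ is Hurwitz of degree $k$.

*Lemma 2:* Suppose that $P=\sum_{j=0}^kc_js^j$ in (5) has positive coefficients and that $c_{j+1}c_{j+2}\ge2k\,c_jc_{j+3}$ for $0\le j\le k-3$. Then $P$ is Hurwitz and

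$$\hat J\le2^k\Big(\frac1{\Theta c_0c_1}+\frac1{\Theta^{2k-1}c_{k-1}c_k}\Big).$$

*Proof:* A Routh step on a polynomial of degree $l\ge2$ subtracts $(c_l/c_{l-1})(c_{l-1}s^l+c_{l-3}s^{l-2}+\cdots)$. When $c_l/c_{l-1}>0$, the result is Hurwitz if and only if the original is, and in that case $\int_{\mathbb R}|P(\mathrm i\omega)|^{-2}d\omega$ is unchanged [19, Ch. 5].

Suppose the coefficient inequalities hold with a factor $M>1$ in place of $2k$. A step removes the leading coefficient and multiplies the others of the same parity by factors in $[1-1/M,1]$. It leaves $c_0$ and the coefficients of opposite parity unchanged. The inequalities therefore persist with factor $M-1$.

After $k-1$ steps we reach $\tilde c_1s+c_0$, where $\tilde c_1\ge c_1(k+1)/(2k)$. Hence $P$ is Hurwitz and

$$\frac1{2\pi}\int\frac{d\omega}{|P(\mathrm i\omega)|^2}\le\frac1{c_0c_1},\qquad \frac1{2\pi}\int\frac{\omega^{2k-2}d\omega}{|P(\mathrm i\omega)|^2}\le\frac1{c_{k-1}c_k}.$$

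The second bound is the first applied to $s^kP(1/s)$. Since $1/F$ expands in powers $z^{-l}$ with $l\ge k$, Parseval's identity and (5) give

$$\hat J\le\frac{\varrho^{2k}}{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{|F(\varrho e^{\mathrm i\theta})|^2}\le\frac1{\pi\Theta}\int\frac{(1+\omega^2/\Theta^2)^{k-1}}{|P(\mathrm i\omega)|^2}\,d\omega .$$

The numerator is at most $2^{k-1}(1+(\omega/\Theta)^{2k-2})$, which proves the bound. ■

### B. Proof of Theorem 1(a)

*Coefficient ratios.* Put $\delta=1/(2T)$ and

$$R_\lambda(s)=\delta^{-k}F_\lambda(1-\delta+\delta s)=\sum_{j=0}^kc_j(\lambda)s^j,\qquad c_k=1 .$$

For $\lambda\in E$, its roots satisfy $\operatorname{Re}s\le-1$. They also satisfy $|s+2T-1|\le2T-1$, so $\operatorname{Re}(1/s)\le-1/(4T)$.

A real polynomial of degree $k$ with positive leading coefficient and roots in $\operatorname{Re}s\le-\epsilon<0$ is a nonnegative combination of powers of $s+\epsilon$. Its coefficients therefore obey $\epsilon c_{j+1}\le kc_j$. Apply this to $R_\lambda$ and to its reversal. For $r_j(y)=\log(c_j/c_{j+1})$ and $0\le j<k$, we obtain

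$$-\log k\le r_j\le\tau:=\log(4kT). \tag{6}$$

This holds on all of $[0,K]$ because the $c_j$ are affine in $\lambda$. It follows that

$$F_\lambda(1)\asymp\delta^kc_0(\lambda),\qquad F_\lambda'(1)\asymp\delta^{k-1}c_1(\lambda). \tag{7}$$

All minors of the Hurwitz matrix of a Hurwitz polynomial with positive coefficients are nonnegative [14], [15]. In particular, $c_jc_{j+3}\le c_{j+1}c_{j+2}$, that is,

$$r_j\le r_{j+2}\quad\text{on }Y. \tag{8}$$

*Where each ratio grows.* Let $\xi_j=c_j(m)/c_j(L)$, $\mu_j=\log(\kappa\xi_j)$, and $\sigma=(\lambda-m)/(L-\lambda)$. Since $c_j$ is affine,

$$r_j(y)=r_j(K)+\log\frac{\xi_j+\sigma}{\xi_{j+1}+\sigma}. \tag{9}$$

Thus $r_j$ is increasing when $\mu_j<\mu_{j+1}$. We have $\mu_k=K$, while (7) and $F_\lambda(1)=\alpha\lambda$ give $\mu_0=O(1)$. Set

$$M_0=0,\qquad M_j=\min\{K,\max\{1,\mu_0,\dots,\mu_j\}\}\quad(1\le j\le k).$$

The intervals $I_j=[M_j,M_{j+1}]$ cover $[0,K]$ and have two properties.

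(P1) For $[y,y']\subset I_j$, either $y'-y=O(1)$, or $r_j$ is increasing and $r_j(y')-r_j(y)\ge y'-y-O(1)$.

To see this, remove from $I_j$ the set $[0,\max\{1,\mu_0\}]\cup[K-1,K]$, which has length $O(1)$. If the remainder has positive length, it lies in $[\mu_j,\mu_{j+1}]$. There, $\sigma\asymp\lambda/L$ and $\xi_j\le\lambda/L\le\xi_{j+1}$. By (9), $r_j(y)-y$ is constant up to $O(1)$ on the remainder. Monotonicity accounts for the removed part.

(P2) If $y\ge M_{j+1}$, then $r_j(K)\le r_j(y)+\log3$.

This is trivial for $y=K$. Otherwise $y\ge\max\{1,\mu_{j+1}\}$, so $\sigma\ge\lambda/(2L)\ge\xi_{j+1}/2$, and (9) applies.

*The schedule.* For $1\le j\le k-1$, take the smallest interval with endpoints in $Y$ that contains $M_j$. It is a point or the closure of a gap. Make each distinct such interval a segment, on which $d$ increases by the number of indices $j$ assigned to it. Keep $d$ constant on the remaining stretches of $[0,K]$. This produces at most $2k-1$ segments. Condition (i) holds, and $y_i\in I_{d_i}$ for each $i$.

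Define, as a function of the parity of $p$,

$$\phi_i(p)=\min\big(\{\tau\}\cup\{r_j(y_i):\ j\ge d_i,\ j\equiv p \ (\mathrm{mod}\ 2),\ r_j\text{ increasing}\}\big).$$

This is nondecreasing in $i$, since it minimizes increasing functions over a shrinking set. By (6) and (8),

$$r_j(y_i)\le\phi_i(j)\quad\text{for all }j\le d_i. \tag{10}$$

If $d_{i-1}\le j\le d_i$ and $r_j$ is increasing, then

$$\phi_{i-1}(j)\le r_j(y_{i-1})\le r_j(y_i)\le\phi_i(j).$$

By (P1), there is a constant $C'$ such that, for every $d_{i-1}\le j\le d_i$, the length of $I_j\cap[y_{i-1},y_i]$ is at most

$$u_i(j):=\phi_i(j)-\phi_{i-1}(j)+C'.$$

These intersections cover the segment, so (ii) holds. Telescoping and (6) give $T(S)\lesssim T$.

*The variance.* For $j\le k-2$, let $i$ be the first index with $d_i>j$. Telescoping, (10), and (P2) give

$$D_j\le\tau-\phi_i(j)+O(1)\le\tau-r_j(K)+O(1).$$

The final bound also holds for $D_{k-1}=0$. Since $\log c_l(L)=\sum_{j\ge l}r_j(K)$, relation (7) yields $F_L(1)\lesssim1/\Pi(S)$ and $F_L'(1)\lesssim e^{D_0}/\Pi(S)$. Affine dependence on $\lambda$ and the first part of Lemma 1 now give

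$$F_\lambda(1)\lesssim\frac{\lambda}{L\,\Pi(S)},\qquad F_\lambda'(1)\le F_m'(1)+\frac\lambda LF_L'(1)\lesssim\frac1{\Pi(S)}\Big(\frac T\kappa+e^{D_0}\frac\lambda L\Big).$$

The second part of Lemma 1 completes the proof. ■

### C. Proof of Theorem 1(b)

Here we put $\tau=\log T$.

*Normalizing the schedule.* Decrease the $u_i$ until (ii) is an equality, and set $u_i(p)=0$ when parity $p$ does not occur in that sum. We next arrange that $\sum_iu_i(0)=\tau$.

Take a point $y$ in a segment $[y_{i-1},y_i]$ of positive length. Replace the first $i$ segments by these three:

- $[0,y]$, with $d=0$, $u(0)=y$, and $u(1)=0$;
- the point $y$, where $d$ rises to $d_{i-1}$ and $u=0$;
- $[y,y_i]$, where $d$ rises to $d_i$ and $u_i$ is scaled by $(y_i-y)/(y_i-y_{i-1})$.

The new node need not lie in $Y$, but (i) and equality in (ii) persist. Neither $\sum_iu_i(1)$ nor any $D_j$ increases. As $y$ runs from $0$ to $K$, the sum $\sum_iu_i(0)$ moves continuously from a value at most $\tau$ to $K\ge\tau$. Choose $y$ at which it equals $\tau$. Since (2) is nondecreasing in each $D_j$, it suffices to treat the resulting data, which we again call $S$.

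*Building the ratios.* As $y$ crosses segment $i$, let functions $r_{d_{i-1}},\dots,r_{d_i}$ increase one after another at unit speed, $r_j$ by the amount $u_i(j)$. All others stay constant. Each $r_j$ thus moves on a single interval $[\mu_j,\mu_{j+1}]$, where $0=\mu_0\le\dots\le\mu_k=K$. Fix $r_j(K)=\tau-D_j$. At a node,

$$r_j(y_i)=\tau-\sum_{l\in\mathcal N_{ij}}u_l(j),\qquad \mathcal N_{ij}=\{l:d_{l-1}>j\}\cup\{l>i:d_l\ge j\}.$$

The set $\mathcal N_{ij}$ shrinks as $j$ increases, so $r_j\le r_{j+2}$ at every node. By (i), any other point of $Y$ lies in a segment with constant $d$, which can be split there without changing the $r_j$. Thus (8) holds. Moreover,

$$0\le r_j\le\tau,\qquad r_0(0)=0,\qquad r_{k-1}(K)=\tau. \tag{11}$$

*Building the algorithm.* Let

$$\Gamma_j(y)=\sum_{l\ge j}r_l(y)=\Gamma_j(0)+\max\{y-\mu_j,0\},\qquad \Gamma_k=0,$$

and put $\eta=1/(4k)$. Define

$$A(s)=-\tfrac12e^{\Gamma_0(0)}+\sum_{j=1}^k\eta^{j^2}e^{\Gamma_j(0)}s^j,\qquad B(s)=\sum_{j=0}^{k-1}\eta^{j^2}e^{\Gamma_j(K)}s^j-\tfrac12\eta^{k^2}s^k .$$

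For $\lambda\in[m,L]$, the $j$th coefficient of $A+(\lambda/L)B$ is within a factor $2$ of $\eta^{j^2}e^{\Gamma_j(y)}$. By (8), the coefficient inequalities in Lemma 2 hold on $E$ with factor $\eta^{-4}/16\ge2k$.

By Descartes' rule of signs, $A$ and $B$ have unique positive roots $s_0$ and $s_1$. By (11), $\Gamma_j(0)\le\Gamma_0(0)$ with equality for $j=1$, so $s_0\asymp1$. Likewise, $\Gamma_j(K)\le(k-j)\tau$ with equality for $j=k-1$, so $s_1\asymp T$. Since $A+B$ has positive coefficients, $B(s_0)>0$, and hence $s_0<s_1$. Also, $A(s_1)=(A+B)(s_1)\asymp T^k$.

Take $\Theta=s_1/s_0$ and

$$P_\lambda(s)=\frac{(1+\varrho)^k}{A(s_1)}\Big(A(s_0s)+\frac\lambda LB(s_0s)\Big).$$

Then $P_\lambda(\Theta)=(1+\varrho)^k$, and $P_\lambda(1)=\alpha\lambda$ for some $\alpha>0$. Inverting (5) gives an algorithm (1). Rescaling preserves the coefficient inequalities, so Lemma 2 gives $T_s\le(\Theta+1)/2\lesssim T$.

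*The variance.* The coefficients of $P_\lambda$ are comparable to $e^{\Gamma_j(y)}/T^k$. By Lemma 2,

$$\hat J(\lambda)\lesssim T^{2k-1}e^{-\Gamma_0(y)-\Gamma_1(y)}+Te^{-\Gamma_{k-1}(y)}. \tag{12}$$

Using $\Gamma_j(y)\ge\Gamma_j(K)-(K-y)$ and $\Gamma_1(y)\ge\Gamma_1(0)=\Gamma_0(0)$, we find

$$e^{\Gamma_0(y)}=\frac{T^k}{\Pi(S)}\frac\lambda L,\qquad e^{\Gamma_1(y)}\ge\frac{T^{k-1}}{\Pi(S)}\max\Big\{\frac T\kappa,\ e^{D_0}\frac\lambda L\Big\}.$$

The first term in (12) is therefore at most $\Phi_{S,T}(\lambda)$. The second is at most $L/\lambda$, which is at most $\Phi_{S,T}(\lambda)$ because $T\le\kappa$.

Finally, $\Gamma_j\le\Gamma_0$ implies $\alpha L\asymp1/\Pi(S)$. Hence $\alpha^2\hat J(\lambda)\lesssim\kappa/(L\lambda T)=1/(m\lambda T)$. ■

### D. Proof of Theorem 2 and its corollaries

The profile (2) is largest at $\lambda=m$. Since $e^{D_0}\le T(S)$, we have $\Phi_{S,T}(m)\asymp\kappa^2\Pi(S)^2/T$ whenever $T(S)\lesssim T$. By Theorem 1, it remains to show that

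$$\Pi_k(T)=\inf\{\Pi(S):T(S)\le T\}.$$

Counting even and odd indices gives

$$\log\Pi(S)=\sum_i\big(\lceil d_{i-1}/2\rceil u_i(0)+\lfloor d_{i-1}/2\rfloor u_i(1)\big). \tag{13}$$

Consider an allocation and a division of $[0,K]$ in which each selected gap is a segment. Let $\ell_i$ be the compressed length of segment $i$: $\log W_g$ for a selected gap, and its ordinary length otherwise. Let $H_i$ be the sum of the $h_g$ over preceding segments. Then $\log\kappa_0=\sum_i\ell_i$, and the logarithm of the price is $\sum_iH_i\ell_i$.

*From a schedule to an allocation.* Select the segments of positive length with $d_i-d_{i-1}\ge2$. They are gaps by (i). Put

$$h_g=\lfloor(d_i-d_{i-1})/2\rfloor,\qquad \log W_g=\min\{u_i(0)+u_i(1),\ (\log G_g)/h_g\}.$$

Each parity occurs at most $h_g+1$ times in (ii), so $W_g\ge G_g^{1/(h_g+1)}$. On every segment, $\ell_i\le u_i(0)+u_i(1)$ and $H_i\le\lfloor d_{i-1}/2\rfloor$. Thus $\sqrt{\kappa_0}\le T(S)$, and by (13) the price is at most $\Pi(S)$.

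If $2H=k-1$, all $d_i$ are even and $d$ is constant on unselected segments. Their lengths are at most $u_i(0)$. On a selected segment, (ii) gives $\log G_g-h_g\log W_g\le u_i(0)$. Summing yields $\kappa/\prod_gW_g^{h_g}\le T(S)$. Hence $\mathcal T\le T(S)$ in both cases.

*From an allocation to a schedule.* Let $\mathcal T\le T$. Decreasing the $W_g$ increases neither $\kappa_0$ nor the price.

Suppose first that $2H=k-1$. Decrease the $W_g$ continuously until $\kappa/\prod_gW_g^{h_g}=T$ or all of them are minimal. Across each selected gap, raise $d$ by $2h_g$ and put

$$u_i(0)=\log G_g-h_g\log W_g,\qquad u_i(1)=(h_g+1)\log W_g-\log G_g.$$

Elsewhere, keep $d$ constant and put $u_i(0)=\ell_i$, $u_i(1)=0$. Then (ii) holds and $\sum_iu_i(0)\le\log T$. The sum $\sum_iu_i(1)$ is either zero or $\log(\kappa_0/T)\le\log T$.

Suppose next that $2H\le k-2$. Make all $W_g$ minimal and locate the midpoint of the compressed length. If it lies in a gap, selected or not, make that gap a segment. Otherwise, make the point itself a segment. Raise $d$ by $2h_g$ across each selected gap, and by one more across this middle segment. Assign compressed length before the midpoint to $u_i(0)$ and after it to $u_i(1)$. A final segment of length zero raises $d$ to $k-1$. Then (ii) holds and $T(S)=\sqrt{\kappa_0}\le T$.

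In both constructions, the $i$th term in (13) equals $H_i\ell_i$. Thus $\Pi(S)$ is at most the original price. ■

*Proof of Corollary 1:* The empty allocation has time $\sqrt\kappa$ and price $1$. Any other selects one gap with $h_g=1$, and its time is

$$\max\{\sqrt{\kappa W_g/G_g},\ \kappa/W_g\}\ge(\kappa^2/G_g)^{1/3}.$$

This can be below $\sqrt\kappa$ only if $G_g>\sqrt\kappa$, and at most one gap is that large. For that gap, $W_g=(\kappa G_g)^{1/3}$ is admissible and gives equality. The price is $L/b$. ■

*Proof of Corollary 2:* There is one gap, with ratio $G=\kappa/\chi$. The empty allocation has price $1$ and time $t_1$ if $k=1$, or $t_2$ if $k\ge2$. Assigning $h\ge1$ to the gap costs $(L/b)^h$. If $k\ge2h+2$, the least time is $t_{2h+2}\le t_{2h+1}$. If $k=2h+1$, the time is $\max\{\sqrt{\chi W},\kappa/W^h\}\ge t_{2h+1}$. Equality requires $W^{2h+1}=G^2\chi$, which is admissible exactly when $G\ge\chi^h$. When this fails, $t_{2h}<t_{2h+1}$, so the index $2h+1$ affects neither formula. ■

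*Proof of Corollary 3:* The modal variance is now $\alpha^2\hat J$. Lemma 1 gives $\alpha^2\hat J(m)\ge1/(2km^2T)$. Theorem 1(a) supplies a schedule with $T(S)\lesssim T_k^\star$. Applying Theorem 1(b) to it, with $T$ divided by a constant, gives the upper bound. ■

### E. Proof of Theorem 3

Use (5) with $\Theta=\sqrt\kappa$, so that $\varrho$ is the heavy-ball rate. A faster algorithm corresponds to an affine family of cubics $P_\lambda$ with positive coefficients and $c_1c_2>c_0c_3$ on $E$. Up to a common scaling, the only other constraints are $P_L(1)=\Theta^2P_m(1)$ and $P_L(\Theta)=P_m(\Theta)$. With $p_j=c_j(m)$ and $q_j=c_j(L)$, these are equivalent to

$$\Theta^2p_3=(\Theta+1)p_0+\Theta p_1+q_1+(\Theta+1)q_2+(\Theta^2+\Theta+1)q_3,$$

$$q_0=(\Theta^2+\Theta+1)p_0+\Theta(\Theta+1)p_1+\Theta^2p_2+\Theta q_2+\Theta(\Theta+1)q_3 .$$

The six coefficients on the right are free. Decreasing $p_0$ and $q_3$ decreases $c_0c_3$, and a strict inequality on the compact set $E$ survives small perturbations. We may therefore test feasibility at $p_0=q_3=0$.

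Let $\sigma=\Theta(\lambda-m)/(L-\lambda)$, $\xi_j=\Theta p_j/q_j$ for $j=1,2$, and $\nu=q_2/q_1$. The inequality $c_1c_2>c_0c_3$ holds at $m$ and $L$. Elsewhere it reads

$$\frac{(\sigma+\xi_1)(\sigma+\xi_2)}\sigma>\big(1+\xi_1+(\Theta+1)\nu\big)\Big(1+\xi_2+\frac{(\Theta+1)\xi_1}{\Theta\nu}\Big).$$

Put $c=\kappa^{1/4}+\kappa^{-1/4}$. The minimum of the right side over $\nu>0$ is $\big(\sqrt{(1+\xi_1)(1+\xi_2)}+c\sqrt{\xi_1}\big)^2$. With $\zeta=\xi_1\xi_2$, the condition becomes

$$\sigma+\frac\zeta\sigma>1+\zeta+2c\sqrt{(1+\xi_1)(\xi_1+\zeta)}+c^2\xi_1 .$$

For fixed $\zeta$, the right side decreases to $1+\zeta+2c\sqrt\zeta$ as $\xi_1\downarrow0$. By compactness, a faster algorithm exists exactly when, for some $\zeta>0$, the set $\sigma(E)$ avoids the closed interval between the roots of

$$\sigma^2-(1+\zeta+2c\sqrt\zeta)\,\sigma+\zeta .$$

Write these roots as $u'<1<1/v'$. As $\zeta$ varies, the pairs $(u',v')\in(0,1)^2$ are precisely the solutions of

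$$\frac{1-u'}{\sqrt{u'}}\cdot\frac{1-v'}{\sqrt{v'}}=2c .$$

A gap has image $(u,1/v)$ under $\sigma$, with $uv<1$. Each factor above decreases from $\infty$ to $0$ on $(0,1)$. Hence a solution with $u'>u$ and $v'>v$ exists if and only if (4) holds. ■

## V. Concluding remarks

For quadratic problems with a known spectral set, we have determined the tradeoff between settling time and noise amplification for any fixed number of constant-parameter momentum steps, up to factors depending only on that number. Additional steps change the order of performance only by exploiting gaps to converge faster than heavy-ball. Under iterate noise, the extra cost of doing so is set by the spectrum above those gaps. Under gradient noise, there is no extra cost in order.

Our constants are not sharp and grow with $k$, so the results do not give the tradeoff when memory grows with $\kappa$. That regime, and the exact constants on the three-step Pareto curve, are natural next questions.
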